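# A counting proof of the strong consistency rate of kernel density estimation under widely orthant dependence

Claude

*Autonomous unpublished manuscript*

**Graphical abstract**

$$P\big(n\{F_n(t)-F(t)\}>d\big)\leqslant g(n)\prod_{0\leqslant i<d}\Big(1-\frac{d-i}{n}\Big)\leqslant g(n)\,\mathrm e^{-d^2/(2n)},\qquad 0<d<n.$$

For an identically distributed, widely orthant dependent (WOD) sample, this bound comes from counting tuples of observations that lie to the left of $t$.

**Public summary**

■ The strong consistency theorem of Wang, Wu and Tang is proved directly from the definition of WOD.

■ One count replaces the closure property of WOD, the inequality for exponential moments, Hoeffding's lemma and the Chernoff optimization.

■ Under the assumptions of that theorem, the rate holds uniformly on the real line for right-continuous kernels.

**Abstract:** A short, self-contained proof is given of the almost sure rate $O(\sqrt{\log(ng(n))/(nh_n^2)})+O(h_n^2)$ of Wang, Wu and Tang for the kernel density estimator with bandwidth $h_n$. The sample is widely orthant dependent with dominating coefficients $g(n)$, and its common density has a bounded continuous second derivative. The kernel is a probability density of bounded variation with mean zero and finite variance. The proof applies Markov's inequality to a number of tuples of observations and uses no moment generating function. For right-continuous kernels it gives the rate uniformly on the real line. Pointwise and uniform exponential inequalities follow from the same count.

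**Keywords:** counting argument; exponential inequality; kernel estimation; strong consistency; widely orthant dependent

**2020 Mathematics Subject Classification:** 62G07; 62G20; 60E15

## 1 Introduction

The kernel estimator of Rosenblatt [1] and Parzen [2] is a standard means of recovering a density from data. For independent observations, Nadaraya [3] proved its uniform strong consistency by an integration by parts, which reduces the problem to the empirical distribution function.

Much later work dispenses with independence. Henriques and Oliveira [4] proved exponential inequalities for associated samples, and Kheyri et al. [5] did so for negatively superadditive dependent samples. The latter belong to the class of widely orthant dependent (WOD) samples of Wang, Wang and Gao [6]. For this class, Li et al. [7] derived strong rates for kernel estimators from a Bernstein-type inequality. Wang, Wu and Tang [8] treated kernels of bounded variation. Under second-order conditions on the density and the kernel (see Section 2), their main theorem, Theorem 4.2 of [8], states that at each point $x$,

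$$|\hat f_n(x)-f(x)|=O\Big(\sqrt{\log(ng(n))/(nh_n^2)}\Big)+O(h_n^2)\quad\text{a.s.}\tag{1}$$

El Alem et al. [9] adapted their method to truncated data. Recently, Ba et al. [10] obtained an analogous rate, uniformly on $\mathbb R$, under a different condition called $m$-linearly extended negative quadrant dependence. Their tools include closure under monotone maps, a Bernstein-type inequality and a quantile grid for the empirical distribution function.

The proof of (1) in [8] passes through exponential moments. It splits the kernel into monotone parts and then quotes three results: monotone maps preserve WOD, the exponential moment of a WOD sum is at most $g(n)$ times the product of the individual moments, and each factor obeys Hoeffding's lemma [11]. The resulting Chernoff bound is then optimized. Uniformity on a compact interval requires a Lipschitz kernel and a covering argument in addition.

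This paper proves (1) without those steps. The definition of WOD already bounds the expected number of $m$-tuples of observations in a half-line. If the half-line contains too many observations, it contains far too many $m$-tuples, and Markov's inequality gives an exponential bound. This idea is due to Schmidt, Siegel and Srinivasan [12], who developed it for variables with limited independence; see also Linial and Luria [13]. We combine it with Nadaraya's identity and the classical Glivenko–Cantelli grid. These devices are known, and the contribution is the resulting proof, which quotes no concentration inequality and no lemma about dependent variables.

In what follows, $I(\cdot)$ is an indicator, $\|\cdot\|_\infty$ is the supremum norm on $\mathbb R$, and integrals without limits are over $\mathbb R$. Section 2 contains the definitions, the assumptions and Nadaraya's identity. Section 3 gives the count and the exponential inequalities, and Section 4 deduces consistency. Numerical studies of the estimator can be found in [8].

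## 2 Preliminaries

Let $X_1,X_2,\ldots$ have a common density $f$ and distribution function $F$. Write

$$F_n(t)=\frac1n\sum_{j=1}^nI(X_j\leqslant t),\qquad \Delta_n=F_n-F.$$

**Definition 2.1.** The kernel estimator with kernel $k$ and bandwidth $h_n>0$ is

$$\hat f_n(x)=\frac1{nh_n}\sum_{j=1}^nk\Big(\frac{x-X_j}{h_n}\Big).$$

**Definition 2.2.** [6] The sequence $\{X_n,n\geqslant1\}$ is WOD with finite dominating coefficients $g(n)$ if, for every $n$, for $J=\{1,\ldots,n\}$ and for all real $t_j$,

$$\begin{aligned}P(X_j\leqslant t_j,\ j\in J)&\leqslant g(n)\prod_{j\in J}F(t_j),\\ P(X_j>t_j,\ j\in J)&\leqslant g(n)\prod_{j\in J}\big(1-F(t_j)\big).\end{aligned}\tag{2}$$

Sending the unwanted $t_j$ to $+\infty$ or $-\infty$ shows that (2) then holds for every $J\subseteq\{1,\ldots,n\}$. The case $J=\varnothing$ gives $g(n)\geqslant1$.

We use the following assumptions.

**A1** (i) The sequence $\{X_n,n\geqslant1\}$ is WOD with dominating coefficients $g(n)$ and common density $f$.

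(ii) The second derivative $f''$ exists and is continuous and bounded.

**A2** (i) The kernel $k$ is a right-continuous probability density with finite total variation $V$.

(ii) $\int uk(u)\,\mathrm du=0$ and $\mu_2(k)=\int u^2k(u)\,\mathrm du<\infty$.

**A3** $h_n\to0$ as $n\to\infty$.

**Remark 2.1.** These conditions follow from A1–A3 of [8], where $k$ is a difference of two differentiable monotone functions. Even if differentiability there is meant only almost everywhere, right-continuity costs nothing. Passing to the right-continuous version changes $k$ on a countable set and does not increase $V$. For fixed $x$, it therefore leaves every $\hat f_n(x)$ unchanged almost surely. The uniform result of [8] assumes that $k$ is Lipschitz, hence continuous.

Under A2(i), $k$ has limits at $\pm\infty$, and both vanish because $k$ is integrable. Thus the Stieltjes measure $\mathrm dk$ has total mass $0$ and total variation $V>0$. The next lemma is Nadaraya's identity [3].

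**Lemma 2.1.** Under A2(i), for every $x$,

$$\hat f_n(x)-E\hat f_n(x)=\frac1{h_n}\int\Delta_n(x-h_nu)\,\mathrm dk(u).\tag{3}$$

**Proof.** Since $k(v)=\int I(u\leqslant v)\,\mathrm dk(u)$, we have

$$k\Big(\frac{x-X_j}{h_n}\Big)=\int I(X_j\leqslant x-h_nu)\,\mathrm dk(u).$$

Average over $j$ and subtract the expectation, using Fubini's theorem. □

## 3 Exponential inequalities and convergence rate

Dependence enters only through the following lemma. The main theorem needs just the case in which $\nu$ is a point mass at some $t$. The variable $W$ in the proof is then the number of ordered $m$-tuples of observations in $(-\infty,t]$.

**Lemma 3.1.** Under A1(i), for every probability measure $\nu$ on $\mathbb R$, every $n\geqslant1$ and every $\delta>0$,

$$P\Big(\Big|\int\Delta_n\,\mathrm d\nu\Big|>\delta\Big)\leqslant2g(n)\,\mathrm e^{-n\delta^2/2}.\tag{4}$$

**Proof.** Put $Y_j=\int I(X_j\leqslant t)\,\nu(\mathrm dt)\in[0,1]$, $p=\int F\,\mathrm d\nu$ and $d=n\delta$. The upper deviation is the event

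$$A=\{Y_1+\cdots+Y_n>np+d\}.$$

We may assume that $np+d<n$, since otherwise $A$ is empty. Let $m=\lceil d\rceil\leqslant n$ and

$$W=\sum Y_{j_1}\cdots Y_{j_m},$$

where the sum is over ordered $m$-tuples of distinct indices from $\{1,\ldots,n\}$. Integrating (2) against $\nu$ in each $t_j$ shows that every term has mean at most $g(n)p^m$. Hence

$$EW\leqslant g(n)(np)^m.$$

On $A$, whichever $i<m$ indices have been used, the remaining $Y_j$ sum to more than $np+d-i>0$. Summing over $j_m$, then over $j_{m-1}$, and so on, we get

$$W\geqslant\prod_{i=0}^{m-1}(np+d-i)\quad\text{on }A.$$

Markov's inequality now gives

$$P(A)\leqslant g(n)\prod_{i=0}^{m-1}\frac{np}{np+d-i}\leqslant g(n)\prod_{i=0}^{m-1}\Big(1-\frac{d-i}{n}\Big)\leqslant g(n)\,\mathrm e^{-d^2/(2n)}.$$

The second step uses $d-i>0$ and $np+d-i<n$. The third uses $1-y\leqslant\mathrm e^{-y}$ and $\sum_{i=0}^{m-1}(d-i)\geqslant\int_0^d(d-s)\,\mathrm ds=d^2/2$.

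For the lower deviation, replace $Y_j$ and $p$ by $1-Y_j$ and $1-p$, and use the second line of (2). □

The pointwise inequality is an immediate consequence.

**Proposition 3.1.** Under A1(i) and A2(i), for all $x\in\mathbb R$, $n\geqslant1$ and $\varepsilon>0$,

$$P\big(|\hat f_n(x)-E\hat f_n(x)|>\varepsilon\big)\leqslant4g(n)\exp\Big(-\frac{n\varepsilon^2h_n^2}{2V^2}\Big).\tag{5}$$

**Proof.** The positive and negative parts of $\mathrm dk$ each have mass $V/2$. So the right side of (3) equals

$$\frac{V}{2h_n}\Big(\int\Delta_n\,\mathrm d\nu_+-\int\Delta_n\,\mathrm d\nu_-\Big)$$

for two nonrandom probability measures $\nu_+$ and $\nu_-$. Apply (4) to each with $\delta=\varepsilon h_n/V$. □

The uniform inequality needs neither a compact interval nor a Lipschitz kernel.

**Proposition 3.2.** Under A1(i) and A2(i), for all $n\geqslant1$ and $\varepsilon>0$,

$$P\big(\|\hat f_n-E\hat f_n\|_\infty>\varepsilon\big)\leqslant\frac{4Vg(n)}{\varepsilon h_n}\exp\Big(-\frac{n\varepsilon^2h_n^2}{8V^2}\Big).\tag{6}$$

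**Proof.** The supremum is measurable by right-continuity. Put $\delta=\varepsilon h_n/(2V)$. By (3), the event in (6) implies $\|\Delta_n\|_\infty>2\delta$.

As $F$ is continuous, we can choose $z_l$ with $F(z_l)=l\delta$ for the integers $1\leqslant l<1/\delta$. Add the endpoints $\pm\infty$, at which $\Delta_n$ vanishes. If $t$ lies between consecutive grid points $z<z'$, monotonicity of $F_n$ and $F$ gives

$$\Delta_n(z)-\delta\leqslant\Delta_n(t)\leqslant\Delta_n(z')+\delta.$$

Thus $\|\Delta_n\|_\infty>2\delta$ forces $|\Delta_n(z_l)|>\delta$ for some $l$. By (4) for point masses, this has probability at most $2\delta^{-1}g(n)\mathrm e^{-n\delta^2/2}$, which is the right side of (6). □

**Remark 3.1.** These bounds recover Propositions 3.1 and 3.2 of [8] with the constants proved there. Write $k=k_1-k_2$ with $k_1,k_2$ bounded and non-decreasing, and let $M=\max\{\|k_1\|_\infty,\|k_2\|_\infty\}$. The pointwise bound of [8] and its bound on a fixed interval $[a,b]$, $a<b$, are

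$$4g(n)\exp\Big(-\frac{n\varepsilon^2h_n^2}{32M^2}\Big)\quad\text{and}\quad\frac{2g(n)(b-a)}{t_n}\exp\Big(-\frac{n\varepsilon^2h_n^2}{128M^2}\Big)$$

for large $n$, where $h_n\to0$ and $0<t_n=o(h_n^2)$. They follow from (5) and (6), because $V\leqslant4M$ and eventually $4V/(\varepsilon h_n)\leqslant2(b-a)/t_n$.

The two propositions are printed in [8] with $M$ in place of $M^2$. They are deduced from Lemma 3.1 of that paper, which has the squared norm, so we read this as a misprint and claim only the squared form in general. The printed form also follows when $V\leqslant4$, since then $V^2\leqslant16M$.

To obtain a rate, take

$$\varepsilon_n=4V\sqrt{\frac{\log(ng(n))}{nh_n^2}}.$$

Since $g(n)\geqslant1$, inequality (6) gives, for $n\geqslant3$,

$$P\big(\|\hat f_n-E\hat f_n\|_\infty>\varepsilon_n\big)\leqslant g(n)\sqrt{\frac{n}{\log(ng(n))}}\,\big(ng(n)\big)^{-2}\leqslant n^{-3/2}.\tag{7}$$

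## 4 Consistency

Only the usual bound on the bias remains.

**Lemma 4.1.** Under A1(ii) and A2,

$$\|E\hat f_n-f\|_\infty\leqslant\tfrac12\mu_2(k)\|f''\|_\infty h_n^2.\tag{8}$$

**Proof.** Since $k$ has integral one and mean zero,

$$E\hat f_n(x)-f(x)=\int\big[f(x-h_nu)-f(x)+h_nuf'(x)\big]k(u)\,\mathrm du.$$

By Taylor's theorem, the bracket is at most $\frac12\|f''\|_\infty h_n^2u^2$ in absolute value. □

The next two results contain Theorems 4.1 and 4.2 of [8], respectively.

**Theorem 4.1. (Weak consistency)** Assume A1–A3. If $g(n)=O(n^\tau)$ for some $\tau\geqslant0$ and $nh_n^2/\log n\to\infty$, then $\hat f_n(x)\to f(x)$ in probability for every $x$.

**Proof.** Fix $\varepsilon>0$. By (8), the bias is eventually smaller than $\varepsilon/2$ in absolute value. Then (5) gives

$$P\big(|\hat f_n(x)-f(x)|>\varepsilon\big)\leqslant4g(n)\exp\Big(-\frac{n\varepsilon^2h_n^2}{8V^2}\Big)\to0.\qquad\square$$

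**Theorem 4.2. (Strong consistency)** Assume A1 and A2, and let $\{h_n\}$ be any sequence of positive numbers. Almost surely, for all sufficiently large $n$,

$$\sup_{x\in\mathbb R}|\hat f_n(x)-f(x)|\leqslant4V\sqrt{\frac{\log(ng(n))}{nh_n^2}}+\frac12\mu_2(k)\|f''\|_\infty h_n^2.$$

In particular, (1) holds. The bound tends to zero if A3 holds and $nh_n^2/\log(ng(n))\to\infty$.

**Proof.** By (7) and the Borel–Cantelli lemma, almost surely $\|\hat f_n-E\hat f_n\|_\infty\leqslant\varepsilon_n$ for all large $n$. Add (8). □

## References

[1] Rosenblatt M. Remarks on some nonparametric estimates of a density function. *Ann. Math. Stat.*, **1956**, *27* (3): 832–837.

[2] Parzen E. On estimation of a probability density function and mode. *Ann. Math. Stat.*, **1962**, *33* (3): 1065–1076.

[3] Nadaraya E A. On non-parametric estimates of density functions and regression curves. *Theory Probab. Appl.*, **1965**, *10* (1): 186–190.

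[4] Henriques C, Oliveira P E. Exponential rates for kernel density estimation under association. *Stat. Neerl.*, **2005**, *59* (4): 448–466.

[5] Kheyri A, Amini M, Jabbari H, et al. Kernel density estimation under negative superadditive dependence and its application for real data. *J. Stat. Comput. Simul.*, **2019**, *89*: 2373–2392.

[6] Wang K Y, Wang Y B, Gao Q W. Uniform asymptotics for the finite-time ruin probability of a new dependent risk model with a constant interest rate. *Methodol. Comput. Appl. Probab.*, **2013**, *15*: 109–124.

[7] Li Y M, Zhou Y, Liu C. On the convergence rates of kernel estimator and hazard estimator for widely dependent samples. *J. Inequal. Appl.*, **2018**, *2018*: 71.

[8] Wang W, Wu Q Q, Tang X F. Kernel density estimation under widely orthant dependence. *JUSTC*, **2022**, *52* (2): 2.

[9] El Alem M K, Guessoum Z, Tatachak A. On kernel mode estimation under RLT and WOD model. *Commun. Stat. Theory Methods*, **2026**, *55* (10): 2952–2970.

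[10] Ba P, Feng Z, Shi J, Lyu Y. Uniform strong convergence of kernel-type estimators for $m$-LENQD sequences with applications. arXiv:2610.36496, **2026**.

[11] Hoeffding W. Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.*, **1963**, *58* (301): 13–30.

[12] Schmidt J P, Siegel A, Srinivasan A. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM J. Discrete Math.*, **1995**, *8* (2): 223–250.

[13] Linial N, Luria Z. Chernoff's inequality – a very elementary proof. arXiv:1403.7739, **2014**.
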